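\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\Rad}{\mathcal{R}_n}

\title{Distribution-free sample and time bounds for kernel tensor completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Side information lets a tensor be completed from few entries, but the features of the observed entries can be dependent in arbitrary ways. This paper shows that an order-$k$ tensor with bounded factors, and with features of effective dimension $d$ on all modes, can be learned to excess risk $\epsilon$ in polynomial time from $\tilde O(d^{k/2}/\epsilon^2)$ samples, under every joint distribution of features and labels. With $m^{O(\ell)}$ time for $m$ samples, the required number is divided by $\ell^{k/2-1}$. The exponents are optimal along this whole trade-off under the noisy $k$-XOR hypothesis.
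\end{abstract}

\section{Introduction}

Tensor completion (TC) is the problem of predicting the unobserved entries of a multiway array, and it arises in context-aware recommendation~\cite{karatzoglou} and multitask learning~\cite{romera}. A low-rank tensor of order $k$ and side $d$ has only $O(d)$ parameters. Yet the known polynomial-time methods need about $d^{k/2}$ uniformly sampled entries~\cite{barak,potechin,montanari}, and Barak and Moitra~\cite{barak} tied this gap to the hardness of refuting random XOR formulas. For such formulas, allowing time $d^{O(\ell)}$ lowers the threshold to about $d^{k/2}/\ell^{k/2-1}$~\cite{rrs,wein}.

In many applications the entities on each mode come with features or kernels~\cite{narita,yu,li}. Modeling each factor as a function of these features makes it possible to predict for entities that were never observed. When all modes share one feature vector, the same model describes polynomial networks~\cite{livni,blondel}. Uniform sampling is hard to justify here. Users choose their items, so the features on different modes are dependent, and in a polynomial network they are identical. One would therefore like to know how many samples an efficient method needs when nothing is assumed about the distribution.

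For matrices, this question has been studied through Rademacher complexity~\cite{shamir,foygel}. Treating the model as a linear predictor for the Kronecker product of the kernels~\cite{gimenez} gives a sample size of order $d^2$, and a data-dependent trace norm reduces it to $\tilde O(d)$ at fixed rank~\cite{ledent}. Applied to a tensor, the first approach needs $d^k$ samples and the second, after unfolding, about $d^{\lceil k/2\rceil}$. For three modes this leaves a gap between $d^{3/2}$ and $d^2$, and neither bound improves with more computation. Without side information, the gap is closed by refutation algorithms for semirandom XOR formulas~\cite{agk,gkm,hkm}. At odd orders these algorithms partition the samples according to the indices that they share. Such a partition is not available for general features, since one feature vector can have both a common and a rare component.

The present paper establishes the rate $d^{k/2}/\ell^{k/2-1}$ for every order and every level $\ell$, with arbitrary kernels on all modes and arbitrary data. To our knowledge, the polynomial-time bound is new for every odd $k$, and the trade-off is new for every $k\geq3$. The estimator is a sum-of-squares relaxation of the type used in~\cite{barak}. The main new ingredient is in its analysis, where a construction based on cumulants takes the place of the partition of the samples. The upper bounds are unconditional, while the matching lower bound rests on a hardness hypothesis.

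\section{TC with side information}
\label{sec:model}

Fix $k\geq2$. The letter $C$ denotes constants that depend only on $k$ and may change from line to line, and the same holds for the constants in $O(\cdot)$. We write $\circ$ for the entrywise product and $\|\cdot\|$ for the Euclidean or spectral norm.

For $s=1,\ldots,k$, let $\mathcal X_s$ be a set of entities, and let $\phi_s:\mathcal X_s\to\mathcal H_s$ be the feature map of a kernel $\kappa_s$. An entry is indexed by $x=(x_1,\ldots,x_k)$. The reference class $\mathcal F_R$ consists of the tensors
\begin{equation}\label{eq:class}
f(x)=\sum\nolimits_i c_i\prod\nolimits_{s=1}^k\langle \bm u_{is},\phi_s(x_s)\rangle,\qquad \sum\nolimits_i|c_i|\leq R,
\end{equation}
whose factors satisfy $\|\bm u_{is}\|\leq1$ and, at all data points, $|\langle \bm u_{is},\phi_s(x_s)\rangle|\leq1$. The number of terms is unrestricted, and any other norm bound can be absorbed in the kernels. We let $d\geq k$ be an upper bound on the \emph{effective dimension}, meaning that
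\begin{equation}\label{eq:deff}
\Tr\big(\bm\Sigma_p(\bm I+\bm\Sigma_p)^{-1}\big)\leq d,\qquad \bm\Sigma_p:=\E_{x\sim p}\,\phi_s(x)\phi_s(x)^\top,
\end{equation}
for every $s$ and every finitely supported distribution $p$ on $\mathcal X_s$. The left-hand side is at most $\dim\mathcal H_s$ and at most $\sup_x\kappa_s(x,x)$.

We work first in the transductive setting~\cite{yaniv}. There are $n=2m$ arbitrary examples $(x^j,y_j)$. All the $x^j$ are known, and the labels are revealed on a uniformly random set $\mathcal S_m$ of $m$ indices. The loss $L(y,\cdot)$ is convex, $1$-Lipschitz and efficiently computable. Its averages over $\mathcal S_m$, over the complement, and over all examples are denoted by $L_{\rm tr}$, $L_{\rm te}$ and $L_n$. Factorizing the kernel matrices allows us to assume that the features $\bm\phi_{js}:=\phi_s(x^j_s)$ lie in $\bbR^n$.

If the features have dimension at most $d$, the norm constraints in \eqref{eq:class} can be dropped. Indeed, once the features are whitened so that $\frac1n\sum_j\bm\phi_{js}\bm\phi_{js}^\top$ is the identity on their span, every linear function bounded by one on the data has norm at most one on that span. Coordinate features then give TC without side information. Using the same vector on all modes, with a constant appended, gives networks with polynomial activations of degree at most $k$ and bounded preactivations.

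To obtain a tractable estimator, fix an integer level $\ell$ with $k\leq\ell\leq d$, and regard $\bm u=(\bm u_1,\ldots,\bm u_k)\in\bbR^{kn}$ as a vector of indeterminates. Set $a_{js}:=\langle\bm u_s,\bm\phi_{js}\rangle$. For $S\subseteq[k]:=\{1,\ldots,k\}$, let $\bm b_S$ be the vector with entries $b_{S,j}:=\prod_{s\in S}a_{js}$. For a symmetric matrix $\bm P$ of polynomials in $\bm u$, we write $\bm P\succeq0$ if $\bm P$ is a sum of terms $\omega\bm Q\bm Q^\top$ of degree at most $4k\ell$. Here $\bm Q$ is a matrix of polynomials, and $\omega$ is a possibly empty product of the constraints
\[
1-\|\bm u_s\|^2,\qquad 1-a_{js}^2 .
\]
On constant matrices this is the usual semidefinite order. A \emph{pseudo-expectation} is a linear functional $\pE$ on polynomials of degree at most $4k\ell$ such that $\pE1=1$ and $\pE P\geq0$ for every scalar $P\succeq0$. It maps every $\bm P\succeq0$ to a positive semidefinite matrix. The relaxed class and the estimator are
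\begin{equation}\label{eq:est}
\mathcal G_\ell:=\big\{\pE\,\bm b_{[k]}:\ \pE\text{ is a pseudo-expectation}\big\}\subseteq\bbR^n,\qquad
\hat{\bm f}\in\arg\min_{\bm f\in R\mathcal G_\ell}L_{\rm tr}(\bm f).
\end{equation}
The set $\mathcal G_\ell$ is convex and symmetric, and evaluation at any feasible $\bm u$ is a pseudo-expectation. Hence $R\mathcal G_\ell$ contains the vector of values of every $f\in\mathcal F_R$.

Problem \eqref{eq:est} is a convex program with semidefinite constraints of total size $n^{O(\ell)}$. Its variables, the pseudo-expectations of monomials, lie in $[-1,1]$, and the moments of all distributions on a small ball around the origin are feasible. The ellipsoid method thus solves it in time $n^{O(\ell)}$, up to a factor polynomial in the input length and in the number of bits of accuracy.

\section{Generalization error in TC}
\label{sec:bounds}

This section bounds the testing loss of \eqref{eq:est}. The relaxed class depends on the features but not on the split into training and testing sets, so its generalization error is governed by the following quantity.

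\begin{definition}[Rademacher complexity]
With $\bm\sigma$ uniform on $\{-1,1\}^n$, let $\Rad(\mathcal G_\ell):=\E_{\bm\sigma}\sup_{\bm f\in\mathcal G_\ell}\bm\sigma^\top\bm f$.
\end{definition}

The next statement is standard; see~\cite{yaniv} for high-probability versions.

\begin{theorem}\label{th:ge}
It holds that $\E L_{\rm te}(\hat{\bm f})\leq\inf_{f\in\mathcal F_R}L_n(f)+2R\,\Rad(\mathcal G_\ell)/m$.
\end{theorem}
\begin{proof}
For $f\in\mathcal F_R$ we have $\E L_{\rm tr}(\hat{\bm f})\leq\E L_{\rm tr}(f)=L_n(f)$. Generate the split by arranging the indices into random pairs $(j_i,j_i')$ and letting an independent sign $\sigma_i$ select the testing member of each pair. Then
\[
m\big(L_{\rm te}(\bm f)-L_{\rm tr}(\bm f)\big)=\sum\nolimits_i\sigma_iL(y_{j_i},f_{j_i})-\sum\nolimits_i\sigma_iL(y_{j'_i},f_{j'_i}).
\]
Take the expected supremum of each sum over $R\mathcal G_\ell$. By the contraction inequality~\cite[Lemma 26.9]{ssbd}, it does not decrease when each loss is replaced by its second argument. By Jensen's inequality, it does not decrease when the missing indices are added with fresh signs. Each sum thus contributes at most $R\,\Rad(\mathcal G_\ell)$.
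\end{proof}

It remains to bound $\Rad(\mathcal G_\ell)$. All the constructions below serve the analysis only, and the estimator does not compute them. Throughout, we set
\[
\nu:=d/\ell\geq1,\qquad \Lambda:=\ell\log n .
\]

The relation $\bm P\succeq0$ is preserved by sums, congruences, and Kronecker and entrywise products, as long as the degree limit is respected. Inequalities between matrices that are $\succeq0$ can therefore be multiplied entrywise, and in particular $b_{S,j}^2\preceq1$. Lagrange's identity gives $\bm x\bm x^\top\preceq\|\bm x\|^2\bm I$ and $(\sum_{i\leq r}\bm x_i)(\sum_{i\leq r}\bm x_i)^\top\preceq r\sum_{i\leq r}\bm x_i\bm x_i^\top$. If $\bm x$ is a polynomial in $\bm u$ and in a Gaussian vector $\bm e$, expanding in Hermite polynomials shows that $\E_{\bm e}\bm x\bm x^\top\succeq0$.

As for the degree limit, each matrix called $\bm\rho$ or $\bm\rho'$ below has a certificate of degree at most $2k\ell$, and at most two of them are multiplied. The remaining certificates have degree at most $4k$, apart from factors of degree at most $2k\ell$ in Lemma~\ref{lem:quad}. The limit $4k\ell$ is thus never exceeded.

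\subsection{Matrix representation of the factors}

We begin by choosing coordinates in which the features are both short and well spread. The weights mix an optimal design~\cite{kiefer} with the empirical distribution, much as in the smoothed trace norms of~\cite{foygel,ledent}.

\begin{lemma}\label{lem:white}
For each mode $s$ there are vectors $\bm z_{js}\in\bbR^n$ and a linear function $\bm v_s$ of $\bm u_s$ such that $a_{js}=\langle\bm v_s,\bm z_{js}\rangle$ and $\|\bm v_s\|^2\preceq1$. Moreover, the Gram matrix $\bm K_s$ of $\bm z_{1s},\ldots,\bm z_{ns}$ has diagonal entries at most $3d$ and norm at most $3n$.
\end{lemma}
\begin{proof}
Omit $s$. Let $p$ maximize $\log\det(\bm I+\bm\Sigma_p)$ over distributions on the $n$ points. First-order optimality and \eqref{eq:deff} give, for all $j$,
\[
\bm\phi_j^\top(\bm I+\bm\Sigma_p)^{-1}\bm\phi_j\leq\sum\nolimits_ip_i\bm\phi_i^\top(\bm I+\bm\Sigma_p)^{-1}\bm\phi_i\leq d.
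\]
Put $\bm W:=\frac13(\bm I+\bm\Sigma_p+\frac1n\sum_j\bm\phi_j\bm\phi_j^\top)$, $\bm z_j:=\bm W^{-1/2}\bm\phi_j$ and $\bm v:=\bm W^{1/2}\bm u$. Then $\|\bm z_j\|^2\leq3d$ and $\sum_j\bm z_j\bm z_j^\top\preceq3n\bm I$. Finally, $3\|\bm v\|^2=\|\bm u\|^2+\sum_j(p_j+1/n)a_j^2\preceq3$.
\end{proof}

The concentration inequality that we need measures the variance against a test matrix, which may depend on the signs.

\begin{lemma}\label{lem:master}
Let $\bm M_1,\ldots,\bm M_n$ be real $D\times D$ matrices and $\theta>0$. There is $Z=Z(\bm\sigma)\geq0$ with $\E e^Z\leq2D$ such that, for all positive semidefinite $\bm X$,
\begin{equation}\label{eq:master}
\sum\nolimits_j\sigma_j\Tr(\bm X\bm M_j)\leq\frac Z\theta\Tr\bm X+\theta\sum\nolimits_j\Tr\big(\bm X(\bm M_j^\top\bm M_j+\bm M_j\bm M_j^\top)\big).
\end{equation}
\end{lemma}
\begin{proof}
Independent random symmetric matrices satisfy $\E\Tr\exp(\sum_j\bm Y_j)\leq\Tr\exp(\sum_j\log\E e^{\bm Y_j})$~\cite[Lemma 3.4]{tropp}. Take $\bm Y_j=\theta\sigma_j\bm H_j-\theta^2\bm H_j^2/2$ with $\bm H_j=(\bm M_j+\bm M_j^\top)/2$. Since $\cosh x\leq e^{x^2/2}$, the right-hand side is at most $D$. Let $Z$ be the positive part of the largest eigenvalue of $\sum_j\bm Y_j$. The claim follows from $\sum_j\bm Y_j\preceq Z\bm I$ and $2\bm H_j^2\preceq\bm M_j^\top\bm M_j+\bm M_j\bm M_j^\top$.
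\end{proof}

In all our applications $\log(2D)\leq C\Lambda$, so that $\E Z\leq C\Lambda$ and $\E Z^2\leq C\Lambda^2$.

The variance in \eqref{eq:master} can be reduced by averaging over $\ell$ copies of the unknown vector. This is the bosonic counterpart, used by Hastings~\cite{hastings} for tensor PCA, of the Kikuchi matrices in~\cite{wein}. Given a vector $\bm U$ of polynomials and a polynomial $t\succeq\|\bm U\|^2$, define
\[
\bm\rho(\bm U,t):=\big(\bm U\bm U^\top\oplus(t-\|\bm U\|^2)\big)^{\otimes\ell}\succeq0,
\]
whose trace is $t^\ell$. We identify a form $\alpha$ of degree $q\leq\ell/2$ with its symmetric coefficient tensor. Its contraction with $q-r$ copies of $\bm U$ is a tensor $\alpha^{(r)}(\bm U)$ of order $r$, and $\alpha^{(0)}(\bm U)=\alpha(\bm U)$. For two such forms and a set $J$ of $q$ copies, let $(\alpha\gamma^\top)_J$ act as $\alpha\gamma^\top$ on the copies in $J$ and as the identity on the others, with the tensors padded by zeros in the extra coordinate. Let $[\alpha,\gamma]$ be the average of these matrices over $J$. Note that $[\alpha,\gamma]^\top=[\gamma,\alpha]$.

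\begin{lemma}\label{lem:copies}
Let $\pi_r$ be the probability that two independent uniform $q$-subsets of the $\ell$ copies share exactly $r$ elements. With $\bm\rho=\bm\rho(\bm U,t)$,
\begin{align}
\Tr(\bm\rho[\alpha,\gamma])&=t^{\ell-q}\alpha(\bm U)\gamma(\bm U),\label{eq:mean}\\
\Tr(\bm\rho[\alpha,\gamma]^\top[\bar\alpha,\bar\gamma])&=\gamma(\bm U)\bar\gamma(\bm U)\sum\nolimits_{r=0}^q\pi_rt^{\ell-2q+r}\big\langle\alpha^{(r)}(\bm U),\bar\alpha^{(r)}(\bm U)\big\rangle.\label{eq:second}
\end{align}
\end{lemma}
\begin{proof}
For \eqref{eq:second}, fix sets $J,\bar J$ that share $r$ elements. Each copy outside $J\cup\bar J$ contributes a factor $t$. On the other copies the extra coordinate is annihilated. Their contribution is therefore the inner product of the images of $\bm U^{\otimes(2q-r)}$ under $(\alpha\gamma^\top)_J$ and $(\bar\alpha\bar\gamma^\top)_{\bar J}$, which equals $\gamma(\bm U)\bar\gamma(\bm U)\langle\alpha^{(r)}(\bm U),\bar\alpha^{(r)}(\bm U)\rangle$. Averaging gives \eqref{eq:second}. The same computation with one set gives \eqref{eq:mean}.
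\end{proof}

\subsection{Rademacher complexity for even order}

Apply Lemma~\ref{lem:copies} to one mode, with $q=1$, $\bm U=(1,\bm v_s)$ and $t=2$. Here $\pi_1=1/\ell$. Let $\bm e_0$ be the coordinate vector of the leading $1$, and set $\bm\rho_s:=2^{-\ell}\bm\rho(\bm U,2)$ and $\bm J_{js}:=2[(0,\bm z_{js}),\bm e_0]$. Then $\Tr(\bm\rho_s\bm J_{js})=a_{js}$, and
\[
\Tr(\bm\rho_s\bm J_{js}^\top\bm J_{js})=(1-\tfrac1\ell)a_{js}^2+\tfrac2\ell\|\bm z_{js}\|^2\preceq7\nu,\qquad
\Tr(\bm\rho_s\bm J_{js}\bm J_{js}^\top)=(1+\tfrac1\ell)a_{js}^2\preceq2 .
\]
Now let $|S|=q_1+q_2$, and put $\bm\rho:=\bigotimes_{s\in S}\bm\rho_s$. Let $\bm M_j$ be the Kronecker product of $\bm J_{js}$ for $q_1$ of the modes in $S$ and of $\bm J_{js}^\top$ for the other $q_2$. Then $\bm\rho\succeq0$ has unit trace, and
\begin{equation}\label{eq:product}
\Tr(\bm\rho\bm M_j)=b_{S,j},\qquad \Tr(\bm\rho\bm M_j^\top\bm M_j)\preceq C\nu^{q_1},\qquad \Tr(\bm\rho\bm M_j\bm M_j^\top)\preceq C\nu^{q_2}.
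\end{equation}

\begin{theorem}\label{th:even}
If $k$ is even, then $\Rad(\mathcal G_\ell)\leq C\sqrt{n\nu^{k/2}\Lambda}$.
\end{theorem}
\begin{proof}
Use \eqref{eq:product} with $S=[k]$ and $q_1=q_2=k/2$. Lemma~\ref{lem:master} with $\bm X=\pE\bm\rho$ gives $\bm\sigma^\top\pE\bm b_{[k]}\leq Z/\theta+C\theta n\nu^{k/2}$ for every $\pE$. Take expectations and optimize $\theta$.
\end{proof}

Each mode contributes a factor $\nu$ to only one of the two variances in \eqref{eq:product}, which is why the exponent is halved. For odd $k$ the modes cannot be split evenly, and this argument gives only $\nu^{(k+1)/2}$.

\subsection{Rademacher complexity for odd order}

For a constant positive semidefinite $n\times n$ matrix $\bm B$ and $S\subseteq[k]$, consider the finite quantity
\[
Q(\bm B,S):=\E_{\bm\sigma}\sup_{\pE}\ \pE\,\bm\sigma^\top(\bm B\circ\bm b_S\bm b_S^\top)\bm\sigma .
\]
Eliminating one mode will bound $\Rad(\mathcal G_\ell)^2$ by a quantity of this type. We need two lemmas to control it. The point of the first is that $\ell$ multiplies the norm of $\bm B$ but not its trace.

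\begin{lemma}\label{lem:quad}
If $|S|=q_1+q_2$ with $0\leq q_1\leq q_2$, then $Q(\bm B,S)\leq C\big(\nu^{q_1}\Tr\bm B+\ell\nu^{q_2}\|\bm B\|\big)\log n$.
\end{lemma}
\begin{proof}
Assume $\bm B\neq\bm 0$, and write it as the Gram matrix of $\bm\psi_1,\ldots,\bm\psi_n\in\bbR^n$. The quadratic form in $Q(\bm B,S)$ is $\|\bm w\|^2$, where $\bm w:=\sum_j\sigma_jb_{S,j}\bm\psi_j$. We treat $\bm w$ as an additional factor. For $\tau>0$, put
\[
t:=1+\|\bm w\|^2/\tau^2,\qquad\bm\rho':=\bm\rho\big((1,\bm w/\tau),t\big),\qquad\bm J_j:=[(0,\bm\psi_j),\bm e_0].
\]
By \eqref{eq:mean}, $\Tr(\bm\rho'\bm J_j)=t^{\ell-1}\langle\bm\psi_j,\bm w\rangle/\tau$. Since $1\preceq t$ and $\sum_j\langle\bm\psi_j,\bm w\rangle^2/\tau^2\preceq\|\bm B\|t$, identity \eqref{eq:second} yields
\[
\sum\nolimits_j\Tr(\bm\rho'\bm J_j^\top\bm J_j)\preceq(\|\bm B\|+\Tr\bm B/\ell)\,t^\ell,\qquad
\sum\nolimits_j\Tr(\bm\rho'\bm J_j\bm J_j^\top)\preceq\|\bm B\|\,t^\ell .
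\]
Take $\bm\rho$ and $\bm M_j$ from \eqref{eq:product}, and apply Lemma~\ref{lem:master} to the matrices $\bm J_j\otimes\bm M_j$, which depend on neither $\bm\sigma$ nor $\tau$. With $\bm X=\pE[\bm\rho'\otimes\bm\rho]$, the left-hand side of \eqref{eq:master} is $\pE[t^{\ell-1}\|\bm w\|^2]/\tau$. Hence, for all $\tau$ and $\pE$,
\[
\tau\,\pE[t^\ell-t^{\ell-1}]\leq(Z/\theta+\theta V)\,\pE t^\ell,\qquad V:=C\big(\nu^{q_1}\Tr\bm B/\ell+\nu^{q_2}\|\bm B\|\big).
\]
The choice $\tau=2(Z/\theta+\theta V)$ gives $\pE t^\ell\leq2\pE t^{\ell-1}$.

For $1\leq i<\ell$ and every real $c$ we have $\pE[t^{i-1}(t-c)^2]\geq0$, so $(\pE t^i)^2\leq\pE t^{i-1}\,\pE t^{i+1}$. All these moments are at least one, and their consecutive ratios are nondecreasing. It follows that $\pE t\leq2$, that is, $\pE\|\bm w\|^2\leq\tau^2$. With $\theta^2=\Lambda/V$ we conclude that $Q(\bm B,S)\leq\E\tau^2\leq C\Lambda V$.
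\end{proof}

The second lemma deals with dependence between modes. As we will see, averaging over copies acts like adding Gaussian noise of variance $1/\ell$ to $\bm U$. For a single mode, the resulting error in $(a_{js})_j$ has covariance $\bm K_s/\ell$, whose norm is at most $3n/\ell$. A product of two modes has an error term with covariance $\bm K_1\circ\bm K_2/\ell^2$. Its norm can be larger by a factor of order $\nu$, for instance when the two modes have the same coordinate features. We remove this factor for all subsets of modes at once by changing the polynomial that computes the product. A form is called multilinear if it has degree at most one in each scalar variable.

\begin{lemma}\label{lem:cumulant}
There is a vector $\bm U$ of at most $Cn$ polynomials of degree at most $k$, with $\|\bm U\|^2\preceq C$, such that the following holds. For every nonempty $S\subseteq[k]$ there are a vector $\bm\beta_S$ of $n$ multilinear forms of degree $|S|$ and a constant positive semidefinite matrix $\bm\Gamma_S$ with
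\begin{equation}\label{eq:gamma}
\bm\beta_S(\bm U)=\bm b_S,\qquad\max\nolimits_j(\bm\Gamma_S)_{jj}\leq C\nu^{|S|},\qquad\|\bm\Gamma_S\|\leq Cn/\ell .
\end{equation}
Moreover, if $\bm g=\bm U+\bm e$ with $\bm e\sim\mathcal N(\bm0,\bm I/\ell)$, and $\bm\Gamma_\emptyset:=\bm1\bm1^\top$, then
\begin{equation}\label{eq:cov}
\E_{\bm e}\,\bm\beta_S(\bm g)\bm\beta_S(\bm g)^\top\preceq C\sum\nolimits_{T\subseteq S}\bm\Gamma_T\circ\bm b_{S\setminus T}\bm b_{S\setminus T}^\top .
\end{equation}
\end{lemma}
\begin{proof}
The vector $\bm U$ has one block for each nonempty $S$. The block of $\{s\}$ is $\bm v_s$. For $|S|\geq2$, the block is $\bm b_S/\sqrt n$ followed by $|S|-1$ ones. The stated bounds on $\bm U$ hold by Lemma~\ref{lem:white} and $b_{S,j}^2\preceq1$.

We define $\bm\beta_S$ by induction on $|S|$, using only the blocks of subsets of $S$. All forms are evaluated at $\bm g$. With $\bm\beta_\emptyset=\bm\zeta_\emptyset=\bm1$, define error terms $\bm\zeta_S$ recursively through
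\begin{equation}\label{eq:zeta}
\bm\beta_S=\sum\nolimits_{T\subseteq S}\bm b_{S\setminus T}\circ\bm\zeta_T .
\end{equation}
Then $\bm\zeta_S$ involves only the noise in the blocks of subsets of $S$. The induction hypothesis is that, for nonempty $S$, the term $\bm\zeta_S$ vanishes at $\bm e=\bm0$ and $\E_{\bm e}\bm\zeta_S\bm\zeta_S^\top\preceq\bm\Gamma_S$, with $\bm\Gamma_S$ as in \eqref{eq:gamma}. By \eqref{eq:zeta}, this implies both $\bm\beta_S(\bm U)=\bm b_S$ and \eqref{eq:cov}.

For $S=\{s\}$, let $\beta_{S,j}$ be the inner product of $\bm z_{js}$ with the corresponding block of $\bm g$. The hypothesis holds with $\bm\Gamma_S=\bm K_s/\ell$.

Let $|S|\geq2$. For a family $\bm x$ of vectors indexed by the proper subsets of $S$, set
\[
\Pi(\bm x):=\sum\nolimits_{\{T_1,\ldots,T_r\}}(-1)^r(r-1)!\ \bm x_{T_1}\circ\cdots\circ\bm x_{T_r},
\]
where the sum is over the partitions of $S$ into $r\geq2$ nonempty parts. We claim that
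\begin{equation}\label{eq:shift}
\Pi(\bm\beta)=\bm b_S+\bm\eta+\Pi(\bm\zeta),\qquad\bm\eta:=\sum\nolimits_{\emptyset\neq T\subsetneq S}\bm b_{S\setminus T}\circ\bm\zeta_T .
\end{equation}
This is the shift invariance of cumulants. To verify it, temporarily put $\bm\zeta_S=\bm0$ and $\bm\beta_S=\bm b_S+\bm\eta$. Take commuting variables $\lambda_s$ with $\lambda_s^2=0$, and write $\lambda^T=\prod_{s\in T}\lambda_s$. For each $j$, equation \eqref{eq:zeta} says that
\[
\sum\nolimits_{T\subseteq S}\beta_{T,j}\lambda^T=\exp\Big(\sum\nolimits_{s\in S}a_{js}\lambda_s\Big)\sum\nolimits_{T\subseteq S}\zeta_{T,j}\lambda^T .
\]
Taking formal logarithms and comparing the coefficients of $\lambda^S$ gives $\bm\beta_S-\Pi(\bm\beta)=\bm\zeta_S-\Pi(\bm\zeta)$, which is \eqref{eq:shift}.

The terms $\bm\zeta_T$ of disjoint sets are independent. The induction hypothesis and $b_{S\setminus T,j}^2\preceq1$ therefore give
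\begin{equation}\label{eq:two}
\E_{\bm e}\bm\eta\bm\eta^\top\preceq C\frac n\ell\bm I,\qquad
\E_{\bm e}\Pi(\bm\zeta)\Pi(\bm\zeta)^\top\preceq C\bm\Delta,\qquad
\bm\Delta:=\sum\nolimits_{\{T_1,\ldots,T_r\}}\bm\Gamma_{T_1}\circ\cdots\circ\bm\Gamma_{T_r},
\end{equation}
with the sum over the same partitions. The matrix $\bm\Delta$ does not depend on $\bm u$, and its diagonal entries are at most $C\nu^{|S|}$. Let $\bm P$ project onto its eigenvectors with eigenvalues above $n/\ell$.

On the range of $\bm P$ we compute $\bm b_S$ from its own block. Write this block of $\bm g$ as $(\bm g',g_1,\ldots,g_{|S|-1})$, and let $\bm\xi:=\sqrt n\,g_1\cdots g_{|S|-1}\,\bm g'$. This is a multilinear form of degree $|S|$, and it equals $\bm b_S$ both in mean and at $\bm e=\bm0$. Since $\bm b_S\bm b_S^\top\preceq n\bm I$, its covariance is
\begin{equation}\label{eq:xi}
(1+1/\ell)^{|S|-1}\Big(\bm b_S\bm b_S^\top+\frac n\ell\bm I\Big)-\bm b_S\bm b_S^\top\preceq C\frac n\ell\bm I .
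\end{equation}
Now define
\[
\bm\beta_S:=(\bm I-\bm P)\Pi(\bm\beta)+\bm P\bm\xi .
\]
Its entries are multilinear forms of degree $|S|$, because the parts of a partition use disjoint blocks. By \eqref{eq:zeta} and \eqref{eq:shift},
\[
\bm\zeta_S=(\bm I-\bm P)\Pi(\bm\zeta)+\bm P(\bm\xi-\bm b_S-\bm\eta),
\]
which vanishes at $\bm e=\bm0$. By \eqref{eq:two} and \eqref{eq:xi}, its second moment is at most
\[
\bm\Gamma_S:=C\Big((\bm I-\bm P)\bm\Delta(\bm I-\bm P)+\frac n\ell\bm P\Big).
\]
The matrix in parentheses is $\bm\Delta$ with its eigenvalues capped at $n/\ell$. Thus $\bm\Gamma_S\preceq C\bm\Delta$ and $\bm\Gamma_S\preceq C(n/\ell)\bm I$, which gives \eqref{eq:gamma}. The induction has depth $k$, so the constants depend only on $k$.
\end{proof}

These two lemmas lead to the same bound as for even order. The proof starts with the Cauchy--Schwarz step that turns a kernel class into a quadratic form in $\bm\sigma$. In~\cite[Theorem 3]{gimenez} this step is applied to all modes together, whereas we apply it to one mode, as is done for odd XOR formulas~\cite{barak,agk}.

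\begin{theorem}\label{th:odd}
If $k$ is odd, then $\Rad(\mathcal G_\ell)\leq C\sqrt{n\nu^{k/2}\Lambda}$.
\end{theorem}
\begin{proof}
Let $k=2q+1$, and split $S:=[k-1]$ into two sets $A,A'$ of size $q$. Write $\bm h:=\bm b_S$, $\bm K:=\bm K_k$ and $Q_0:=Q(\bm K,S)$. We have $\bm\sigma^\top\bm b_{[k]}=\langle\bm v_k,\bm w\rangle$ with $\bm w=\sum_j\sigma_jh_j\bm z_{jk}$. Since $2\langle\bm v_k,\bm w\rangle\preceq c+\|\bm w\|^2/c$ for every $c>0$, it follows that
\begin{equation}\label{eq:cs}
\Rad(\mathcal G_\ell)\leq\sqrt{Q_0}.
\end{equation}

The diagonal terms of $Q_0$ contribute at most $3nd$. We decouple the others in the usual way~\cite[Section 6.1]{vershynin}. For a uniformly random subset $I$ of the indices, a sum over $i\neq j$ is four times the expected sum over $i\in I$, $j\notin I$. Move this expectation outside the supremum, and replace the signs outside $I$ by those of an independent copy $\bm\sigma'$. The terms missing from the full double sum have zero mean given $(\sigma_i)_{i\in I}$ and $(\sigma'_j)_{j\notin I}$. Jensen's inequality then yields
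\begin{equation}\label{eq:dec}
Q_0\leq3nd+4\,\E_{\bm\sigma,\bm\sigma'}\sup_{\pE}\ \pE\sum\nolimits_{i,j}\sigma_i\sigma'_jK_{ij}h_ih_j .
\end{equation}

Next, take $\bm U$ and the forms of Lemma~\ref{lem:cumulant}, and a constant $t$ with $1\leq t\leq C$ and $t\succeq\|\bm U\|^2$. Set
\[
\bm\rho:=t^{-\ell}\bm\rho(\bm U,t),\qquad\bm M_j:=t^q[\beta_{A,j},\beta_{A',j}].
\]
Then $\Tr\bm\rho=1$ and $\Tr(\bm\rho\bm M_j)=h_j$. Define $G^+_{ij}:=\Tr(\bm\rho\bm M_i^\top\bm M_j)$ and $G^-_{ij}:=\Tr(\bm\rho\bm M_i\bm M_j^\top)$. Let $\bm D_r\succeq0$ be the Gram matrix of the tensors $\beta_{A,j}^{(r)}(\bm U)$, $j=1,\ldots,n$. We have
\[
\bm G^+=\bm b_{A'}\bm b_{A'}^\top\circ\sum_{r=0}^q\pi_rt^r\bm D_r,\qquad
\E_{\bm e}\,\bm\beta_A(\bm g)\bm\beta_A(\bm g)^\top=\sum_{r=0}^q\binom qr^2\frac{r!}{\ell^r}\bm D_r .
\]
The first identity is \eqref{eq:second}. The second follows from $\beta_{A,j}(\bm g)=\sum_r\binom qr\langle\beta_{A,j}^{(r)}(\bm U),\bm e^{\otimes r}\rangle$, since multilinearity makes these tensors vanish at repeated indices. A union bound gives $\pi_r\leq\binom qr(q/\ell)^r$, so the first sum is at most $C$ times the second. The same argument applies to $\bm G^-$ with $A$ and $A'$ exchanged. Let $\mathcal T$ be the family of nonempty sets contained in $A$ or in $A'$. By \eqref{eq:gamma} and \eqref{eq:cov},
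\begin{equation}\label{eq:G}
0\preceq\bm G^\pm\preceq C\Big(\bm h\bm h^\top+\sum\nolimits_{T\in\mathcal T}\bm\Gamma_T\circ\bm b_{S\setminus T}\bm b_{S\setminus T}^\top\Big),\qquad G^\pm_{ii}\preceq C\nu^q .
\end{equation}

Condition on $\bm\sigma'$, and put $\bm N_i:=\sum_j\sigma'_jK_{ij}\bm M_j$. Apply Lemma~\ref{lem:master} to the matrices $\bm M_i\otimes\bm N_i$ with $\bm X=\pE[\bm\rho\otimes\bm\rho]$. The left-hand side of \eqref{eq:master} is the quantity maximized in \eqref{eq:dec}. The variance term is the pseudo-expectation of
\begin{align*}
\sum\nolimits_i\Big(G^+_{ii}\Tr(\bm\rho\bm N_i^\top\bm N_i)+G^-_{ii}\Tr(\bm\rho\bm N_i\bm N_i^\top)\Big)
&\preceq C\nu^q\,\bm\sigma'^\top\big(\bm K^2\circ(\bm G^++\bm G^-)\big)\bm\sigma'\\
&\preceq Cn\nu^q\,\bm\sigma'^\top\big(\bm K\circ(\bm G^++\bm G^-)\big)\bm\sigma',
\end{align*}
where we used that the matrix square satisfies $\bm K^2\preceq3n\bm K$. Inserting \eqref{eq:G}, and taking the supremum over $\pE$ and both expectations, we obtain for every $\theta>0$
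\begin{equation}\label{eq:rec}
Q_0\leq3nd+\frac{C\Lambda}\theta+C\theta n\nu^q\Big(Q_0+\sum\nolimits_{T\in\mathcal T}Q(\bm K\circ\bm\Gamma_T,S\setminus T)\Big).
\end{equation}

For $T\in\mathcal T$, the bounds \eqref{eq:gamma} and Schur's inequality give
\[
\Tr(\bm K\circ\bm\Gamma_T)\leq Cnd\nu^{|T|},\qquad\|\bm K\circ\bm\Gamma_T\|\leq\max\nolimits_jK_{jj}\,\|\bm\Gamma_T\|\leq Cnd/\ell .
\]
Lemma~\ref{lem:quad} with $q_1=q-|T|$ and $q_2=q$ therefore bounds each term of the sum in \eqref{eq:rec} by $Cnd\nu^q\log n=Cn\nu^{q+1}\Lambda$. Choose $\theta=c/(n\nu^{q+1/2})$, with $c=c(k)$ small enough that the coefficient of $Q_0$ on the right of \eqref{eq:rec} is at most $1/2$. Since $nd=n\ell\nu$, we arrive at $Q_0\leq Cn\nu^{q+1/2}\Lambda$. The theorem follows from \eqref{eq:cs}.
\end{proof}

Theorems~\ref{th:even} and~\ref{th:odd} depend on the features only through $d$. In particular, neither the number of entities nor the dependence between modes affects the bound. For coordinate features, they show that the relaxation certifies, with probability at least $0.9$, that no assignment satisfies more than a fraction $1/2+\epsilon$ of $n$ randomly signed XOR constraints on an arbitrary hypergraph, once $n\geq C\epsilon^{-2}\nu^{k/2}\Lambda$. The corresponding bound of~\cite{hkm} has $\epsilon^{-4}$ at odd orders.

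\section{Sample complexity and optimality}

This section combines the preceding bounds and compares them with the limits of efficient computation. When the examples are drawn from a distribution, the factors in \eqref{eq:class} are required to be bounded almost surely, and the excess risk of $\hat f$ is $\E L(y,\hat f(x))-\inf_{f\in\mathcal F_R}\E L(y,f(x))$.

\begin{theorem}\label{th:main}
Let $2\leq k\leq\ell\leq d$. For any $2m$ examples, the estimator \eqref{eq:est} satisfies
\begin{equation}\label{eq:main}
\E L_{\rm te}(\hat{\bm f})-\inf_{f\in\mathcal F_R}L_n(f)\leq CR\sqrt{\frac{d^{k/2}\log(2m)}{\ell^{k/2-1}\,m}} .
\end{equation}
Given $2m-1$ independent examples from any distribution, the same quantity bounds the expected excess risk of a predictor that solves one instance of \eqref{eq:est} per query.
\end{theorem}
\begin{proof}
Inequality \eqref{eq:main} follows from Theorems~\ref{th:ge}, \ref{th:even} and~\ref{th:odd}. For the second claim, add the query to the examples, keep only the labels of the first $m$ examples, list the $2m$ points in random order, and solve \eqref{eq:est}. Conditionally on the listed examples, the labeled set is a uniformly random half, and the query is a uniformly random member of the other half. The expected loss at the query is therefore $\E L_{\rm te}(\hat{\bm f})$. Each fixed $f\in\mathcal F_R$ almost surely has bounded factors on the list, and $\E L_n(f)$ is its risk.
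\end{proof}

With $\ell=k$, Theorem~\ref{th:main} gives a polynomial-time learner that uses $\tilde O(R^2d^{k/2}/\epsilon^2)$ samples. For three-way tensors and cubic networks, the distribution-free sample size thus falls from $d^2$ to $d^{3/2}$. For constant $R$ and $\epsilon$, and $\ell$ of order $d^\delta$, the learner runs in time $\exp(O(d^\delta\log d))$ and uses $O(d^{\chi(\delta)}\log d)$ samples, where
\[
\chi(\delta):=k/2-\delta(k/2-1).
\]
At $\delta=1$ this is the number of parameters of a single factor, up to a logarithm.

To assess this exponent, consider noisy $k$-XOR. An example consists of $k$ distinct uniformly random indices $i_1,\ldots,i_k\in[d]$ and the label $u_{i_1}\cdots u_{i_k}$, flipped with probability $1/10$, for a hidden uniform $\bm u\in\{-1,1\}^d$. The \emph{noisy $k$-XOR hypothesis} at $\delta\in[0,1)$ states that, for every $c>0$, no algorithm running in time $\exp(O(d^\delta\log d))$ distinguishes $O(d^{\chi(\delta)-c})$ such examples from examples with uniformly random labels with constant advantage. The hypothesis is unproved, and is supported by sum-of-squares lower bounds~\cite{kmow}. The following reduction is the standard one from~\cite{daniely,barak}.

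\begin{theorem}\label{th:lower}
Let $k\geq3$ and $c>0$, and assume the noisy $k$-XOR hypothesis at $\delta$. For the absolute loss and $R=1$, no learner that predicts in time $\exp(O(d^\delta\log d))$ from $O(d^{\chi(\delta)-c})$ examples has expected excess risk at most $1/10$ under every distribution.
\end{theorem}
\begin{proof}
Let $\phi_s(i)$ be $\sqrt d$ times the $i$th coordinate vector of $\bbR^d$. The planted function belongs to $\mathcal F_1$, with factors $\bm u/\sqrt d$, and it has risk $1/5$. Run the learner, and clip its prediction $\hat y$ on a fresh example to $[-1,1]$. Then $|y-\hat y|=1-y\hat y$, so $\E y\hat y\geq7/10$ in the planted case. For random labels, $\E y\hat y=0$. Accepting with probability $(1+y\hat y)/2$ distinguishes the two cases with advantage at least $7/20$.
\end{proof}

The hard instance in Theorem~\ref{th:lower} has uniformly sampled entries and no side information. Under the hypothesis, arbitrary kernels and arbitrary dependence between the modes therefore leave the sample exponent of TC unchanged at every point of the trade-off.

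\end{document}
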